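\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}

\title{A Square-Root Law for Sign Hacking\\
with Arbitrarily Dependent Auxiliary Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sign of a regression coefficient can be manipulated by searching over
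control variables. Hu and Yang showed that the search succeeds when the pool
of candidates contains enough conditionally independent, well-dispersed
variables. We show that, for most regressors, no distributional condition on
the pool is needed once about $\sqrt n$ controls are allowed. Take any fixed
$n\times p$ design in which the candidate regressions have full rank, and an
outcome with independent, homoscedastic Gaussian errors. If $n^6\le p\le e^n$
and the signal-to-noise ratio is bounded, then for each of all but
$O(p^{5/6})$ regressors, with any prescribed probability below one, some set
of $O(\sqrt{n/\log p}\,\log^{3/2}n)$ other columns makes its coefficient
significantly positive and another makes it significantly negative. This
number of controls is optimal up to the factor $\log^{3/2}n$. If the true
model is linear with $s$ regressors, then $s+O(\sqrt n)$ controls suffice for
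all but $s+O(n)$ regressors. We also prove a deterministic limit on extreme
bounds analysis: if the $R^2$ of the candidate regressions is bounded away
from one, fewer than $n^3$ regressors can remain significant with a fixed sign
under every choice of $O(\sqrt n\log n)$ controls, however large $p$ is.
\end{abstract}

\section{Introduction}

\subsection{The fragility of coefficient signs}

An empirical claim often rests on the sign of one regression coefficient, and
that sign depends on which controls are included. The extreme bounds analysis
of \citet{leamer83} therefore examines a coefficient across all admissible
specifications. \citet{levine92} applied it to cross-country growth and found
almost every proposed determinant to be fragile. \citet{sala97} replied that
the test is too demanding. In epidemiology, \citet{patel15} obtained estimates
of both signs for many exposures by varying the adjustment set. These studies
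leave open whether fragility is a feature of particular datasets or a
consequence of having many variables.

\subsection{Earlier work}

Algebraic conditions for a sign change go back to \citet{leamer75}.
\citet{knaeble17}, \citet{masten22} and \citet{tsao24} determine how strong
additional covariates must be to change a sign or a significance verdict. They
do not say whether a dataset contains such covariates. \citet{fan18} study the
spurious fit obtained from covariates that are independent of the outcome.
\citet{berk13} and \citet{bachoc18} bound from above the distortion of
$t$-statistics under model selection, and construct particular designs in
which it is large. \citet{calude17} argue from Ramsey theory and ergodic theory
that large databases must contain spurious regularities, without treating
regression adjustment.

The closest work is that of \citet{hu26}, who call the deliberate manipulation
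of signs SHAVE (Sign Hacking with Auxiliary Variable Exploration). They show
that one auxiliary variable can produce any sign pattern with large
$t$-statistics, and that a growing pool eventually contains such a variable.
Their pool must include a growing number of variables that are independent
given the outcome and the regressors of interest, with directions whose
densities are uniformly bounded away from zero on the sphere. They name the
joint use of several auxiliary variables as a direction for further work.

\subsection{Challenges with dependent auxiliary variables}

That assumption makes the pool come close to every direction in $\R^n$, and it
gives no rate. In one of the simulations of \citet{hu26}, with $n=100$, none of
$10^8$ candidates produces the target reversal. Real pools, moreover, may be
driven by common factors, fall into nested clusters, or consist of
transformations of a few measurements, and they may all be related to the
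outcome. We shall see that a pool of exponential size can fail to contain any
single variable that changes any sign. Can a suitable dependence structure
protect a large dataset against a hacker who uses several controls?

\subsection{A square-root law}

We show that, for most regressors, protection ends at roughly $\sqrt n$
controls. The only condition on the design is that the candidate regressions
have full rank. There are three main conclusions.
\begin{enumerate}
\item If the $R^2$ of these regressions is bounded away from one, fewer than
$n^3$ regressors survive extreme bounds analysis with $C\sqrt n\log n$ controls
(Theorem~\ref{thm:eba}). This statement involves no probability model.
\item With Gaussian errors and a bounded signal-to-noise ratio, each of all but
$Cn^5$ regressors can, with high probability, be made significantly positive
and also significantly negative with $C\sqrt n\log n$ controls
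(Theorem~\ref{thm:main}). In a Gaussian linear model with $s$ true regressors,
$s+C\sqrt n$ controls suffice for all but $s+Cn$ regressors
(Theorem~\ref{thm:sparse}).
\item With Gaussian errors, a bounded signal-to-noise ratio and
$n^6\le p\le e^n$, the number of controls needed for most regressors is at most
$C\sqrt{n/\log p}\,\log^{3/2}n$ (Corollary~\ref{cor:law}). In some designs
$\frac1{30}\sqrt{n/\log p}$ controls change no sign, with probability tending
to one (Theorem~\ref{thm:lower}).
\end{enumerate}
The results treat one coefficient at a time, whereas \citet{hu26} treat joint
sign patterns.

Section~\ref{sec:geo} presents the deterministic theory.
Section~\ref{sec:shave} adds noise and obtains significant estimates of both
signs. Section~\ref{sec:lower} constructs designs that resist manipulation,
and Section~\ref{sec:conc} concludes. Proofs are in the Appendix.

\medskip
\textbf{Notations.} We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the
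Euclidean inner product and norm, $[p]=\{1,\dots,p\}$, $a_+=\max(a,0)$ and
$a_-=\max(-a,0)$. The outcome is $Y\in\R^n$ and the design has columns
$X_1,\dots,X_p\in\R^n$. For $S\subseteq[p]$, $P_S$ is the orthogonal projection
onto the span of the columns in $S$, and $M_S=I-P_S$. We abbreviate
$S\cup\{j\}$ to $S\cup j$ and $S\setminus\{j\}$ to $S\setminus j$.

\section{A geometric limit on robust coefficients}\label{sec:geo}

The analyst regresses $Y$ on a regressor $X_j$ and at most $k$ other columns.
Call $S$ a \emph{control set} for $j$ if $S\subseteq[p]\setminus j$ and
$|S|\le k$.

\begin{assump}[Full rank]\label{as:rank}
We have $1\le k\le n/2-1$, and every set of at most $k+1$ columns is linearly
independent.
\end{assump}

The columns may be arbitrarily close to collinear. An intercept, or any $q$
linearly independent regressors that appear in every specification, can be
partialled out first. This replaces $n$ by $n-q$, and the assumptions then
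refer to the residualized data.

Let $e_{j|S}=M_SX_j/\|M_SX_j\|$. The least squares coefficient of $X_j$ and its
$t$-statistic are
\begin{equation}\label{eq:t}
\hat\alpha_{j|S}=\frac{\ip{Y}{e_{j|S}}}{\|M_SX_j\|},\qquad
T_{j|S}=\frac{\ip{Y}{e_{j|S}}}{\hat\sigma_{S\cup j}},\qquad
\text{where }\hat\sigma_U^2=\frac{\|M_UY\|^2}{n-|U|}.
\end{equation}
Fix a critical value $c>0$. As in \citet{levine92}, call $j$ \emph{robust} if
$T_{j|S}\ge c$ for every control set $S$, or $T_{j|S}\le-c$ for every control
set $S$.

Robust regressors constrain one another. Orient them so that their coefficients
are positive, and suppose that $X_i$ is positively correlated with many of the
others. When those are used as controls, each of them takes away part of the
coefficient of $X_i$. Since that coefficient stays positive, their own
coefficients must have a small sum. In $\R^n$ such positive correlations cannot
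be avoided. For a finite family of unit vectors $(u_j)_{j\in\cA}$, define
\[
\cN_h(i)=\{j\in\cA:\ip{u_i}{u_j}\ge h\}.
\]

\begin{lemma}\label{lem:star}
Let $2\le r\le n$ be an integer and put $\gamma=\frac18\sqrt{r/n}$. For every
nonempty finite family of unit vectors $(u_j)_{j\in\cA}$ in $\R^n$ there are
$i\in\cA$ and $h\in[\gamma,1]$ with $|\cN_h(i)|\ge(\gamma/h)^{2r}|\cA|$.
\end{lemma}

The lemma combines the inequality of \citet{welch74} with the nonnegativity of
odd moments of inner products used by \citet{sidelnikov74}. Conditioning on
$O(1/\gamma)$ members of $\cN_h(i)$ reduces the bound on the association of the
other members with $Y$ by a factor of order $h/\gamma$. A small neighborhood
thus brings a large reduction. Because of this balance, the step can be
repeated at a total cost that is only polynomial.

\begin{prop}\label{prop:reduce}
For every $B>0$ there is a constant $C_B$ with the following property. Suppose
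Assumption~\ref{as:rank} holds with $k\ge C_B\sqrt{n/r}\,\log n$ for an integer
$2\le r\le n$. Let $y\in\R^n$ and $\tau>0$ satisfy $\|y\|^2\le Bn\tau^2$, and
let $\cA\subseteq[p]$ satisfy
\begin{equation}\label{eq:floor}
\ip{y}{e_{j|S}}>-\tau\qquad\text{for all $j\in\cA$ and all control sets $S$.}
\end{equation}
If $|\cA|\ge Qn^{3r/2}$ for some $Q\ge1$, then there are disjoint
$S,\cA'\subseteq\cA$ with $|S|\le k$ and $|\cA'|\ge Q$ such that
$|\ip{y}{e_{j|S}}|\le\tau$ for all $j\in\cA'$.
\end{prop}

\begin{thm}\label{thm:eba}
For every $c>0$ and $\varepsilon\in(0,1)$ there is a constant $C$ with the
following property. Suppose Assumption~\ref{as:rank} holds with
$k\ge C\sqrt{n/r}\,\log n$ for an integer $2\le r\le n$. Suppose also that
$\|M_UY\|^2\ge\varepsilon\|Y\|^2>0$ whenever $|U|\le k+1$. Then fewer than
$n^{3r/2}$ regressors are robust.
\end{thm}

\begin{remark}
The condition on $Y$ says that no candidate regression has $R^2$ above
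$1-\varepsilon$. For $r=2$ the bound is $n^3$, and it does not involve $p$.
When $p\gg n^3$, extreme bounds analysis with this many controls must declare
almost every regressor fragile, whatever process generated the data.
\end{remark}

\section{SHAVE in arbitrary designs}\label{sec:shave}

Theorem~\ref{thm:eba} shows that most coefficients can be made to lose their
significance or their sign. The hacker wants a significant coefficient of a
chosen sign. Call $j$ \emph{hackable} if there are control sets $S^+$ and
$S^-$, which may depend on $Y$, such that
\[
T_{j|S^+}\ge c\qquad\text{and}\qquad T_{j|S^-}\le-c .
\]
We use the sampling model of \citet{berk13}.

\begin{assump}[Gaussian errors]\label{as:noise}
The design is fixed and $Y=\mu+\sigma g$, where $\mu\in\R^n$ is fixed,
$\sigma>0$ and $g\sim N(0,I_n)$.
\end{assump}

The mean $\mu$ may depend on all the columns, linearly or otherwise. Every
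auxiliary variable may therefore be a real determinant of the outcome.

\begin{thm}\label{thm:main}
For every $c,B>0$ and $\delta\in(0,1)$ there is a constant $C$ with the
following property. Suppose Assumptions~\ref{as:rank} and~\ref{as:noise} hold,
$\|\mu\|^2\le Bn\sigma^2$, and $k\ge C\sqrt{n/r}\,\log n$ for an integer
$2\le r\le n$. Then
\[
\PP(j\text{ is hackable})\ge1-\delta
\]
for all but at most $Cn^{5r/2}$ indices $j\in[p]$.
\end{thm}

Taking $r=2$ leaves at most $Cn^5$ exceptions. Taking
$r=\lfloor\log p/(3\log n)\rfloor$ shows how a larger pool reduces the number
of controls.

\begin{corollary}\label{cor:law}
For every $c,B>0$ and $\delta\in(0,1)$ there is a constant $C$ with the
following property. Suppose Assumptions~\ref{as:rank} and~\ref{as:noise} hold,
$\|\mu\|^2\le Bn\sigma^2$, $n^6\le p\le e^n$, and
\[
k\ge C\sqrt{\frac{n}{\log p}}\;\log^{3/2}n .
\]
Then $\PP(j\text{ is hackable})\ge1-\delta$ for all but at most $Cp^{5/6}$
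indices $j$.
\end{corollary}

\begin{remark}
Some exceptions are unavoidable, since a column orthogonal to all the others
has the same coefficient in every specification. A statement about a designated
regressor follows under symmetry. Suppose $(\mu,X)$ is random, is independent of
$g$, satisfies the conditions of the corollary almost surely, and has a law
invariant under permutations of the columns. Averaging over $j$ shows that
$X_1$ is hackable with probability at least $1-\delta-Cp^{-1/6}$.
\end{remark}

\begin{remark}
The number of controls does not depend on the baseline $t$-statistics, which
can be of order $\sqrt n$ under the stated conditions.
\end{remark}

When the true model is sparse, the pool only has to be a large multiple of the
sample size.

\begin{thm}\label{thm:sparse}
For every $c>0$ and $\delta\in(0,1)$ there is a constant $C$ with the following
property. Suppose Assumptions~\ref{as:rank} and~\ref{as:noise} hold, $\mu$ lies
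in the span of a set $S_0$ of $s$ columns, and $k\ge s+C\sqrt n$. Then
$\PP(j\text{ is hackable})\ge1-\delta$ for all but at most $Cn$ indices
$j\notin S_0$. This remains true if $S^+$ and $S^-$ are required to contain
$S_0$.
\end{thm}

\begin{remark}
No bound on $\|\mu\|$ is needed here. Both reported regressions contain every
true regressor, so the conflict between them is not due to omitted variables.
\end{remark}

Both theorems rest on a structural fact about regressors that resist hacking.
Take $\sigma=1$. For a finite family of unit vectors $(u_j)_{j\in\cA}$, regarded
as a design, let
\[
H_j=\max_{S\subseteq\cA\setminus j,\ |S|\le k}\ip{Y}{e_{j|S}}_- .
\]
This measures how far below zero the hacker can push the $j$th standardized
coefficient. Call the family \emph{$(k,\tau)$-protected} if every set of at
most $k+1$ members is linearly independent and
\[
|\ip{\mu}{u_j}|\le\tau\quad\text{and}\quad\E H_j\le\tau
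\qquad\text{for all }j\in\cA .
\]

\begin{prop}\label{prop:core}
For every $\tau\ge1$ there is a constant $K_\tau$ with the following property.
Suppose Assumption~\ref{as:noise} holds with $\sigma=1$, $\gamma\in(0,1]$ and
$k\ge K_\tau/\gamma$. Then every $(k,\tau)$-protected family satisfies
\[
|\cN_h(i)|\le K_\tau h^{-3/2}\qquad\text{for all }i\in\cA,\ h\in[\gamma,1].
\]
\end{prop}

The bound involves neither $n$ nor $p$. It says that protected regressors are
nearly uncorrelated in the positive direction, and $\R^n$ has room for only a
limited number of such vectors. The reason for the bound is as follows. If $i$
has many weakly correlated neighbors, the hacker controls for those whose noise
happens to be large. This drives down the coefficient of $i$ or that of a
typical neighbor. If $i$ has many strongly correlated neighbors, conditioning
on them one at a time gives some neighbor many nearly independent chances of
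being significant.

\section{Designs that resist SHAVE}\label{sec:lower}

The examples below use nearly orthogonal columns. Their analysis is the
coherence calculation familiar from sparse recovery \citep{tropp04}.

\begin{thm}\label{thm:lower}
Let $n\to\infty$, with $p\ge n$ and $k\ge1$ depending on $n$, and let $Y$ follow
Assumption~\ref{as:noise}.
\begin{enumerate}
\item[(a)] Suppose $k\le\frac1{30}\sqrt{n/\log p}$. There are designs satisfying
Assumption~\ref{as:rank} and means with $\|\mu\|^2=n\sigma^2$ such that, with
probability tending to one, $T_{j|S}\ge\frac1{30}n^{1/4}$ for every $j$ and
every control set $S$, and $\|M_UY\|^2\ge\frac13\|Y\|^2$ whenever $|U|\le k+1$.
\item[(b)] Suppose $k\log p=o(\sqrt n)$ and $\mu=0$. There are designs
satisfying Assumption~\ref{as:rank} for which
$\max_{j,S}|T_{j|S}-T_{j|\emptyset}|\to0$ in probability, the maximum being over
all $j$ and all control sets $S$.
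\end{enumerate}
\end{thm}

\begin{remark}
In (a) all $p$ regressors are robust. Hence the number of controls in
Corollary~\ref{cor:law} is optimal up to a factor of order $\log^{3/2}n$. With
$k=1$, part (a) gives a pool of exponential size in which no single auxiliary
variable changes any sign.
\end{remark}

\begin{remark}
Part (b) shows that the term $C\sqrt n$ in Theorem~\ref{thm:sparse} is optimal
up to a factor of order $\log p$. The order of the number of exceptions in that
theorem is also optimal, since none of $n$ orthogonal columns is ever hackable.
\end{remark}

\section{Conclusion}\label{sec:conc}

SHAVE does not depend on the auxiliary variables being independent or dispersed.
Under Gaussian errors and a bounded signal-to-noise ratio, most regressors of a
large enough design can be given either sign, significantly, with roughly
$\sqrt n$ of the other columns, provided the candidate regressions have full
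rank. In the worst case this order is also necessary, up to logarithmic factors.
At that scale, a significant coefficient in an undisclosed search over
specifications says little about the direction of an effect.

The constants in Theorems~\ref{thm:main} and~\ref{thm:sparse} produced by our
proofs are very large, so the results identify rates and should not be read as
numerical guidelines. We have not determined the smallest possible exponents in
place of $n^3$ and $n^5$, or whether the factors $\log n$ are needed. It is also
open whether the signs of several coefficients can be prescribed jointly in an
arbitrary design.

\appendix
\section*{Appendix}
Appendix~\ref{app:geo} proves the deterministic results.
Appendix~\ref{app:core} proves Proposition~\ref{prop:core}, and
Appendix~\ref{app:main} deduces Theorems~\ref{thm:main} and~\ref{thm:sparse}.
Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.

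\section{Proofs for Section~\ref{sec:geo}}\label{app:geo}

We use three standard facts about least squares. First, for $y\in\R^n$,
\begin{equation}\label{eq:gain}
\|P_{S\cup j}\,y\|^2-\|P_Sy\|^2=\ip{y}{e_{j|S}}^2 .
\end{equation}
Second, fix $S$ and put $u_j=e_{j|S}$ for $j\notin S$. Any $k+1-|S|$ of these
vectors are linearly independent, and the normalized residual of $u_j$ on
$(u_l)_{l\in R}$ is $e_{j|S\cup R}$. Third, in a design with unit columns $u_j$,
for $i\notin R$,
\begin{equation}\label{eq:ovb}
\ip{P_Ry}{u_i}=\ip{y}{u_i}-\|M_Ru_i\|\,\ip{y}{e_{i|R}}
\le\ip{y}{u_i}+\ip{y}{e_{i|R}}_- .
\end{equation}

We also use two moment inequalities. Let $u,u'$ be independent uniform draws from
a finite family of unit vectors, and let $\rho=\ip{u}{u'}$. Since
$\E\rho^d=\|\E u^{\otimes d}\|^2\ge0$,
\begin{equation}\label{eq:odd}
\E|\rho|^d\le2\,\E\rho_+^d\qquad\text{for odd }d.
\end{equation}
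If the vectors lie in a space of dimension $D$, their second-moment matrix
$\Sigma$ has trace one and rank at most $D$. This gives Welch's inequality
\begin{equation}\label{eq:welch}
\E\rho^2=\operatorname{tr}\Sigma^2\ge1/D .
\end{equation}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:star}}]
Let $d=2r-1\ge3$. The unit vectors $u_j^{\otimes(r-1)}$ lie in the space of
symmetric tensors, whose dimension is
\[
\binom{n+r-2}{r-1}\le\Big(\frac{4en}{r}\Big)^{r-1}<(2\gamma)^{-(d-1)} .
\]
Applying \eqref{eq:welch} to them gives $\E\rho^{d-1}>(2\gamma)^{d-1}$. By
Jensen's inequality $\E|\rho|^d>(2\gamma)^d$, and by \eqref{eq:odd}
\[
\E\rho_+^d>2^{d-1}\gamma^d\ge(d+1)\gamma^d .
\]
If we had $\PP(\rho\ge h)\le(\gamma/h)^{d+1}$ for all $h\in[\gamma,1]$, then
\[
\E\rho_+^d\le\gamma^d+\int_\gamma^\infty d\,h^{d-1}(\gamma/h)^{d+1}\,\mathrm dh
=(d+1)\gamma^d,
\]
a contradiction. So $\PP(\rho\ge h)>(\gamma/h)^{2r}$ for some $h\in[\gamma,1]$.
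This probability is the average over $i$ of $|\cN_h(i)|/|\cA|$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:reduce}}]
Put $\gamma=\frac18\sqrt{r/n}$, $\ell=\lceil4/\gamma\rceil$ and
$k_0=\lceil256B\sqrt{n/r}\,\rceil$. Choose $C_B$ so large that
\begin{equation}\label{eq:budget}
k\ge k_0+1+\ell\lceil\log_2n\rceil\qquad\text{and}\qquad n\ge2^{14}.
\end{equation}
The second condition can be enforced because $C_B\log n\le k\le n/2$. We maintain
disjoint sets $S,\cA'\subseteq\cA$ and a number $F\ge\tau$ such that
\begin{equation}\label{eq:inv1}
|\ip{y}{e_{j|S}}|\le F\qquad\text{for all }j\in\cA',
\end{equation}
$|\cA'|\ge Q$, and, as long as $F>\tau$,
\begin{equation}\label{eq:inv2}
|\cA'|\ge6Q\Big(\frac{F}{\gamma\tau}\Big)^{2r}.
\end{equation}
We stop when $F=\tau$, which gives the conclusion.

\emph{Initialization.} Let $F=\max\{\tau,\|y\|/\sqrt{k_0}\}$. Let $S$ maximize
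$\|P_Sy\|^2-F^2|S|$ over $S\subseteq\cA$ with $|S|\le k_0+1$, and put
$\cA'=\cA\setminus S$. The maximum is nonnegative, so $|S|\le k_0$. Adding one
more index is therefore feasible, and \eqref{eq:gain} gives \eqref{eq:inv1}.
Moreover
\begin{equation}\label{eq:F0}
\Big(\frac F{\gamma\tau}\Big)^2\le\frac{64n}{r}\max\Big\{1,\frac{Bn}{k_0}\Big\}
\le\frac{n^{3/2}}4 .
\end{equation}
The right side of \eqref{eq:inv2} is thus at most $\frac38|\cA|$, while
$|\cA'|\ge|\cA|-n\ge\frac12|\cA|$. So \eqref{eq:inv2} holds, and in particular
$|\cA'|\ge Q$.

\emph{One round.} Suppose $F>\tau$. Apply Lemma~\ref{lem:star} to the vectors
$u_j=e_{j|S}$, $j\in\cA'$, to obtain $i$ and $h\in[\gamma,1]$. Put
\[
x=\frac{F}{h\tau}\ge1,\qquad F'=\max\Big\{\tau,\frac{\gamma F}{2h}\Big\},\qquad
\cB=\cN_h(i)\setminus i .
\]
By \eqref{eq:inv2}, $|\cN_h(i)|\ge6Qx^{2r}$. Let $R$ maximize
$\|P_{S\cup R}\,y\|^2-F'^2|R|$ over $R\subseteq\cB$ with $|R|\le\ell$.

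For $j\in R$, deleting $j$ cannot increase the objective. By \eqref{eq:gain},
$|\ip{y}{e_{j|S\cup R\setminus j}}|\ge F'\ge\tau$, and \eqref{eq:floor} forces
$\ip{y}{e_{j|S\cup R\setminus j}}\ge F'$. The coefficient of $u_j$ in the
regression of $y$ on $(u_l)_{l\in R}$ is this number divided by a residual norm
that is at most one. Every such coefficient is therefore at least $F'$. Since
$\ip{u_j}{u_i}\ge h$ for $j\in R$, inequality \eqref{eq:ovb} for the design
$(u_j)$ gives
\[
hF'|R|\le\ip{y}{u_i}+\ip{y}{e_{i|S\cup R}}_-\le F+\tau<2F .
\]
Hence $|R|<\min\{4/\gamma,\,2x\}$. In particular $|R|<\ell$, so adding an index
to $R$ is feasible, and \eqref{eq:gain} gives $|\ip{y}{e_{j|S\cup R}}|\le F'$
for all $j\in\cB\setminus R$. Also
\[
|\cB\setminus R|\ge6Qx^{2r}-1-2x\ge3Qx^{2r}\ge Q .
\]
If $F'>\tau$, then $x=2F'/(\gamma\tau)$, and so
$|\cB\setminus R|\ge6Q(F'/(\gamma\tau))^{2r}$. We may therefore replace
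$(S,\cA',F)$ by $(S\cup R,\cB\setminus R,F')$.

\emph{Termination.} Each round has $F'\le\max\{\tau,F/2\}$, and initially
$F\le n\tau$ by \eqref{eq:F0}. There are at most $\lceil\log_2n\rceil$ rounds. By
\eqref{eq:budget}, every control set considered above has at most $k$ elements.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:eba}}]
Let $\cA$ be the set of robust regressors. Changing the sign of a column does
not change any span, so we may assume that $T_{j|S}\ge c$ for all $j\in\cA$ and
all control sets $S$. Put $\tau=\frac c2\sqrt{\varepsilon/n}\,\|Y\|$. Since
$\hat\sigma_U\ge\sqrt{\varepsilon/n}\,\|Y\|$, equation \eqref{eq:t} gives
$\ip{Y}{e_{j|S}}\ge2\tau$ for all such $j$ and $S$. If $|\cA|\ge n^{3r/2}$, this
contradicts Proposition~\ref{prop:reduce} with $y=Y$, $Q=1$ and
$B=4/(c^2\varepsilon)$.
\end{proof}

\section{The structure of protected families}\label{app:core}

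We use the following classical results, where $g\sim N(0,I_n)$.
\begin{enumerate}
\item[(G)] If $\xi,\xi'$ are jointly Gaussian standard normal variables with
correlation $\rho$, and $\psi$ is bounded with $\E\psi(\xi)=0$, then
$|\E\psi(\xi)\psi(\xi')|\le|\rho|\,\E\psi(\xi)^2$ \citep{gebelein41}.
\item[(S)] There is an absolute constant $c_0>0$ such that
$\E\max_{l\le m}\ip{g}{v_l}\ge c_0\sqrt{\log m}$ whenever $v_1,\dots,v_m$ are at
pairwise distances at least $1/2$. This is Sudakov's minoration
\citep[Theorem~3.18]{lt91}.
\item[(C)] If $H$ is $1$-Lipschitz, then
$\PP(H(g)\le\E H(g)-t)\le e^{-t^2/2}$ for $t>0$ \citep[Theorem~5.6]{blm13}.
\end{enumerate}
Throughout this appendix $Y=\mu+g$, $\tau\ge1$, and $(u_j)_{j\in\cA}$ is
$(k,\tau)$-protected. Taking expectations in $\ip{Y}{e_{j|S}}\ge-H_j$ gives
\begin{equation}\label{eq:jensen}
\ip{\mu}{e_{j|S}}\ge-\tau\qquad(j\in\cA,\ S\subseteq\cA\setminus j,\ |S|\le k).
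\end{equation}

\begin{lemma}\label{lem:weak}
There are constants $\kappa,C_1>0$, depending only on $\tau$, with the following
property. If $h\in(0,1]$, $k\ge C_1/h$, $i\in\cA$ and
$\emptyset\ne\cB\subseteq\cN_h(i)\setminus i$, then
\[
\frac1{|\cB|^2}\sum_{j,l\in\cB}\ip{u_j}{u_l}^2>\kappa h .
\]
\end{lemma}

\begin{proof}
Put $\lambda=35\tau$ and $C_1=31\lambda\tau$, and let $\pi_0$ be the probability
that a standard normal variable lies in $[\lambda,\lambda+1]$. Choose $\kappa>0$
so small that
\begin{equation}\label{eq:kappa}
5\sqrt\kappa/\pi_0\le1/4\qquad\text{and}\qquad150\lambda\tau\kappa/\pi_0\le\tau^2 .
\end{equation}
Suppose that the asserted inequality fails.

\emph{Step 1: choice of controls.} Let $D_j=\ip{Y}{u_j}_++H_j$. Then
$\E D_j\le3\tau$. For every $S\subseteq\cA$ with $|S|\le k$,
\begin{equation}\label{eq:D}
\ip{P_SY}{u_j}\le D_j\qquad\text{for all }j\in\cA .
\end{equation}
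This follows from \eqref{eq:ovb} if $j\notin S$, and from
$\ip{P_SY}{u_j}=\ip{Y}{u_j}$ if $j\in S$. Let
\[
\cG=\{j\in\cB:\lambda\le\ip{g}{u_j}\le\lambda+1\},
\]
so that $\lambda-\tau\le\ip{Y}{u_j}\le2\lambda$ for $j\in\cG$. Consider the sets
$S\subseteq\cG$ with $|S|\le k$ for which all coefficients of the regression of
$Y$ on $(u_j)_{j\in S}$ are nonnegative. The empty set is one of them. Choose
among them a set $S$ maximizing $\|P_SY\|^2-|S|$, and write
$f=P_SY=\sum_{j\in S}\beta_ju_j$. The maximum is nonnegative, so
\begin{equation}\label{eq:size}
|S|\le\|f\|^2=\sum_{j\in S}\beta_j\ip{Y}{u_j}\le2\lambda\sum_{j\in S}\beta_j
\le\frac{2\lambda}{h}\ip{f}{u_i}\le\frac{2\lambda D_i}{h}.
\end{equation}

We claim that
\begin{equation}\label{eq:cover}
|S|<k\quad\Longrightarrow\quad\ip{f}{u_j}\ge\lambda-2\tau\ \text{ for all }j\in\cG .
\end{equation}
Otherwise some $j\in\cG$ has $a=\ip{Y-f}{u_j}>1$. The vector $f+au_j$ lies in the
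convex cone generated by $(u_l)_{l\in S\cup j}$, and its squared distance from $Y$
is $\|Y-f\|^2-a^2$. The point of this cone nearest to $Y$ equals $P_{S'}Y$ for a
set $S'\subseteq S\cup j$ with nonnegative coefficients. Thus
$\|P_{S'}Y\|^2>\|f\|^2+1$ and $|S'|\le|S|+1\le k$, contradicting the choice of $S$.

\emph{Step 2: the set $\cG$ is representative of $\cB$.} Define
\[
w_j=\frac{\mathbf 1\{j\in\cG\}}{\pi_0}-1,\qquad
\nu=\frac1{|\cB|}\sum_{j\in\cB}w_j,\qquad
\Delta=\frac1{|\cB|}\sum_{j\in\cB}w_ju_j .
\]
By (G), $|\E w_jw_l|\le|\ip{u_j}{u_l}|/\pi_0$. The supposed bound on the average
squared inner product gives $\E\|\Delta\|^2\le\kappa h/\pi_0$ and, by the
Cauchy--Schwarz inequality, $\E\nu^2\le\sqrt{\kappa}/\pi_0$. By Markov's inequality,
each of the four bounds
\[
D_i\le15\tau,\qquad\frac1{|\cB|}\sum_{j\in\cB}D_j\le15\tau,\qquad
\nu^2\le\frac{5\sqrt\kappa}{\pi_0},\qquad\|\Delta\|^2\le\frac{5\kappa h}{\pi_0}
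\]
fails with probability at most $1/5$. Fix a value of $g$ for which all four hold.

\emph{Step 3: contradiction.} By \eqref{eq:size},
$|S|\le\|f\|^2\le30\lambda\tau/h<k$, so \eqref{eq:cover} applies. By
\eqref{eq:kappa}, $|\nu|\le1/2$ and $\|f\|\,\|\Delta\|\le\tau$. The weights $1+w_j$
are nonnegative and vanish outside $\cG$. Using \eqref{eq:D} in the last step,
\[
\frac{\lambda-2\tau}2\le\frac1{|\cB|}\sum_{j\in\cB}(1+w_j)\ip{f}{u_j}
=\frac1{|\cB|}\sum_{j\in\cB}\ip{f}{u_j}+\ip{f}{\Delta}\le16\tau .
\]
This is false for $\lambda=35\tau$.
\end{proof}

\begin{lemma}\label{lem:strong}
For every $h\in(0,1/2]$ there is a constant $C_2$, depending only on $\tau$ and
$h$, such that $k\ge C_2$ implies $|\cN_h(i)|\le C_2$ for all $i\in\cA$.
\end{lemma}

\begin{proof}
Put $F=3\tau/h$ and fix an integer $J$ with $c_0\sqrt{\log J}>F+\tau$. Assume
$k\ge J$. We show that if $|\cN_h(i)|$ is large enough in terms of $\tau$ and $h$,
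there are distinct indices $i_1,\dots,i_J$ and nonempty sets
$\cB_1\supseteq\dots\supseteq\cB_J$ with the following properties. Write
$S_t=\{i_1,\dots,i_t\}$ and $S_0=\emptyset$.
\begin{enumerate}
\item[(i)] $i_1=i$ and $\cB_1=\cN_h(i)\setminus i$.
\item[(ii)] For $t\ge2$, $i_t\in\cB_{t-1}\setminus\cB_t$ and
$\ip{e_{i_t|S_{t-1}}}{e_{j|S_{t-1}}}\ge7/8$ for all $j\in\cB_t$.
\item[(iii)] For $t\ge1$, $\ip{\mu}{e_{j|S_t}}\le F$ for all $j\in\cB_t$.
\end{enumerate}

Suppose $i_t$ and $\cB_t$ have been chosen as in (i) and (ii), and that (iii) holds
at the earlier stages. For $j\in\cB_t$ let
$\rho_j=\ip{e_{i_t|S_{t-1}}}{e_{j|S_{t-1}}}$, which lies in $[h,1)$. In the plane
spanned by these two vectors,
\begin{equation}\label{eq:plane}
\rho_j\,e_{j|S_t}=\sqrt{1-\rho_j^2}\;e_{i_t|S_{t-1}}-e_{i_t|S_{t-1}\cup j}.
\end{equation}
Take the inner product with $\mu$ and use \eqref{eq:jensen}. For $t=1$ this gives
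$\ip{\mu}{e_{j|S_1}}\le2\tau/h\le F$. For $t\ge2$ we have $\rho_j\ge7/8$,
$\sqrt{1-\rho_j^2}\le1/2$ and $\ip{\mu}{e_{i_t|S_{t-1}}}\le F$, so
\[
\ip{\mu}{e_{j|S_t}}\le\tfrac87\big(\tfrac12F+\tau\big)\le F .
\]
This proves (iii) at stage $t$.

Next take the inner product of \eqref{eq:plane} with $Y$. It gives
$\ip{Y}{e_{j|S_t}}\le(\ip{Y}{e_{i_t|S_{t-1}}}_++H_{i_t})/h$ for all $j\in\cB_t$
simultaneously. Together with \eqref{eq:jensen},
\[
\E\max_{j\in\cB_t}\ip{g}{e_{j|S_t}}\le\frac{F+1+\tau}{h}+\tau .
\]
By (S), a maximal $1/2$-separated subset of $\{e_{j|S_t}:j\in\cB_t\}$ has at most
$m$ elements, where $m$ depends only on $\tau$ and $h$. Hence there is
$i_{t+1}\in\cB_t$ such that $\|e_{j|S_t}-e_{i_{t+1}|S_t}\|\le1/2$ for at least
$|\cB_t|/m$ indices $j\in\cB_t$. Let $\cB_{t+1}$ consist of these indices other than
$i_{t+1}$. Then (ii) holds at stage $t+1$, and $|\cB_{t+1}|\ge|\cB_t|/m-1$. The
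construction reaches stage $J$ with $\cB_J\neq\emptyset$ once $|\cN_h(i)|$ exceeds a
constant depending only on $m$ and $J$.

Take $j\in\cB_J$ and put $v_t=e_{j|S_t}$ for $1\le t\le J$. By (ii),
$\|M_{S_t}u_j\|\le\frac12\|M_{S_{t-1}}u_j\|$ for $t\ge2$. Thus for $t<t'$,
\[
\ip{v_t}{v_{t'}}=\frac{\|M_{S_{t'}}u_j\|}{\|M_{S_t}u_j\|}\le\frac12,
\]
and the $v_t$ are at pairwise distances at least one. By (iii) and (S),
\[
\E H_j\ge\E\max_{t\le J}\ip{-g}{v_t}-F\ge c_0\sqrt{\log J}-F>\tau .
\]
This contradicts protection.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:core}}]
Let $h_0=\min\{1/2,(\kappa/10)^4\}$, let $C_2$ be the constant of
Lemma~\ref{lem:strong} at level $h_0$, and put $K_\tau=\max\{C_1,C_2\}$. Assume
$\cA\neq\emptyset$ and define
\[
K=\max\{h^{3/2}|\cN_h(i)|:i\in\cA,\ h\in[\gamma,1]\}\ge1 .
\]
The maximum is attained, by upper semicontinuity. Let $(i,h)$ attain it. If
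$h\ge h_0$, then $K\le|\cN_{h_0}(i)|\le C_2\le K_\tau$, as required. It remains to
exclude $h<h_0$.

In that case $|\cN_h(i)|=Kh^{-3/2}\ge2$, so $\cB=\cN_h(i)\setminus i$ has at least
$\frac12Kh^{-3/2}$ elements. Let $\rho$ be the inner product of two independent
uniform draws from $(u_j)_{j\in\cB}$. By the definition of $K$,
\[
\PP(\rho\ge x)\le\frac{Kx^{-3/2}}{|\cB|}\le2(h/x)^{3/2}\qquad(h\le x\le1).
\]
Integration gives $\E\rho_+\le h+4h=5h$ and $\E\rho_+^3\le h^3+4h^{3/2}\le5h^{3/2}$.
By the Cauchy--Schwarz inequality and \eqref{eq:odd},
\[
\E\rho^2\le\big(\E|\rho|\;\E|\rho|^3\big)^{1/2}\le10h^{5/4}\le\kappa h .
\]
Since $k\ge C_1/\gamma\ge C_1/h$, this contradicts Lemma~\ref{lem:weak}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:sparse}}\label{app:main}

The $t$-statistics are invariant under rescaling of $Y$, so we take $\sigma=1$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
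Put
\[
z=2c\sqrt{(B+1)/\delta},\qquad\tau=1+z+\sqrt{2\log(4/\delta)} .
\]
Let $H_j^\pm=\max_S\ip{Y}{e_{j|S}}_\pm$, the maximum being over all control sets for
$j$. Define the nonrandom set
\[
\cA=\{j\in[p]:\min(\E H_j^+,\E H_j^-)\le\tau\}.
\]

Suppose $j\notin\cA$. The functions $H_j^\pm$ are $1$-Lipschitz in $g$, so by (C)
each exceeds $z$ with probability at least $1-\delta/4$. Also
$\hat\sigma_U^2\le2\|Y\|^2/n$ for all $|U|\le k+1$, and $\E\|Y\|^2\le(B+1)n$. By
Markov's inequality, all these $\hat\sigma_U$ are at most $z/c$ with probability at
least $1-\delta/2$. They are positive almost surely. By \eqref{eq:t}, $j$ is hackable
with probability at least $1-\delta$.

It remains to bound $|\cA|$. After changing the signs of some columns,
$\E H_j^-\le\tau$ for all $j\in\cA$. As in \eqref{eq:jensen}, this implies
$\ip{\mu}{e_{j|S}}\ge-\tau>-2\tau$ for all $j\in\cA$ and all control sets $S$. Put
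\[
k'=\lfloor k/2\rfloor,\qquad\gamma=\tfrac18\sqrt{r/n},\qquad K=K_{2\tau},\qquad
Q=2e^{24}Kn^r .
\]
For $C$ large enough, $k'\ge C_B\sqrt{n/r}\,\log n$ and $k'\ge K/\gamma$.

Suppose $|\cA|\ge Qn^{3r/2}$. Apply Proposition~\ref{prop:reduce} with $y=\mu$, and
with $2\tau$ and $k'$ in place of $\tau$ and $k$. We obtain $S$ and $\cA'$ with
$|S|\le k'$, $|\cA'|\ge Q$ and $|\ip{\mu}{e_{j|S}}|\le2\tau$ for $j\in\cA'$. Since
$|S|+k'\le k$, the family $u_j=e_{j|S}$, $j\in\cA'$, is $(k',2\tau)$-protected.
Lemma~\ref{lem:star} and Proposition~\ref{prop:core} give $i\in\cA'$ and
$h\in[\gamma,1]$ with
\[
(\gamma/h)^{2r}|\cA'|\le|\cN_h(i)|\le Kh^{-3/2}.
\]
Hence $|\cA'|\le K\gamma^{-2r}=K(64/r)^rn^r\le e^{24}Kn^r<Q$, a contradiction.
Therefore $|\cA|<2e^{24}Kn^{5r/2}$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:law}}]
The integer $r=\lfloor\log p/(3\log n)\rfloor$ satisfies $2\le r\le n$,
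$n^{5r/2}\le p^{5/6}$ and $r\ge\log p/(6\log n)$. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sparse}}]
Consider only indices $j\notin S_0$ and control sets $S\supseteq S_0$. For these,
$\ip{Y}{e_{j|S}}=\ip{g}{e_{j|S}}$ and $M_{S\cup j}Y=M_{S\cup j}\,g$, so we may take
$\mu=0$. Define $z$, $\tau$, $H_j^\pm$ and $\cA$ as in the proof of
Theorem~\ref{thm:main}, with $B=0$ and with these indices and control sets. As
before, each such $j\notin\cA$ is hackable with probability at least $1-\delta$.

By the symmetry of $g$, $\E H_j^+=\E H_j^-$. Hence the family $u_j=e_{j|S_0}$,
$j\in\cA$, is $(k-s,\tau)$-protected, and it remains so after any changes of sign.
Let $\gamma=1/\sqrt{2n}$, and take $C$ large enough that $k-s\ge K_\tau/\gamma$. Fix
$i\in\cA$ and change signs so that $\ip{u_i}{u_j}\ge0$ for every $j\in\cA$.
Proposition~\ref{prop:core} gives
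\[
\sum_{j\in\cA}\ip{u_i}{u_j}^2=\int_0^12h\,|\cN_h(i)|\,\mathrm dh
\le\gamma^2|\cA|+\int_\gamma^12K_\tau h^{-1/2}\,\mathrm dh
\le\frac{|\cA|}{2n}+4K_\tau .
\]
The left side does not depend on the signs. By \eqref{eq:welch}, its average over
$i\in\cA$ is at least $|\cA|/n$. Thus $|\cA|\le8K_\tau n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Take $\sigma=1$, fix a unit vector $a\in\R^n$, and put $\omega=3\sqrt{(\log p)/n}$.
There are unit vectors $w_1,\dots,w_p$ orthogonal to $a$ with
$|\ip{w_i}{w_j}|\le\omega$ for $i\ne j$. Indeed, draw their coordinates in an
orthonormal basis of $a^\perp$ independently and uniformly from $\pm(n-1)^{-1/2}$. By
Hoeffding's inequality, the bound fails with probability at most
$p^2\exp\{-(n-1)\omega^2/2\}<1$.

In both parts $k\omega\le1/4$ for large $n$. For $|U|\le k+1$, the Gram matrix $G_U$ of
$(w_j)_{j\in U}$ then differs from the identity by a symmetric matrix with absolute row
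sums at most $1/4$. Its eigenvalues are at least $3/4$, and the Neumann series gives
\begin{equation}\label{eq:neumann}
\|G_U^{-1}v-v\|_\infty\le\tfrac13\|v\|_\infty\qquad\text{for every vector }v .
\end{equation}

\begin{proof}[\textbf{Proof of (a)}]
Let $m=k+1$, $X_j=w_j+a/\sqrt m$ and $\mu=\sqrt n\,a$. The Gram matrix of the columns in
$U$ is $G_U+\mathbf 1\mathbf 1^\top/m$, whose eigenvalues are at least $3/4$. So
Assumption~\ref{as:rank} holds and $\|M_SX_j\|\ge\sqrt3/2$ for every control set $S$. By
\eqref{eq:neumann}, $b=G_U^{-1}\mathbf 1$ has entries in $[2/3,4/3]$. The coefficient
vector of the regression of $\mu$ on the columns in $U$ is
\[
\sqrt{n/m}\;\frac{b}{1+\mathbf 1^\top b/m},
\]
and its entries are at least $\frac27\sqrt{n/m}$. Since $m\le2k$, it follows that
$\ip{\mu}{e_{j|S}}\ge\frac16\sqrt{n/k}$.

There are at most $p^{k+1}$ pairs $(j,S)$. By a union bound, with probability at least
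$1-1/p$ all of them satisfy
\[
\ip{g}{e_{j|S}}\ge-\sqrt{6k\log p}\ge-\tfrac1{12}\sqrt{n/k},
\]
where we used $k^2\log p\le n/900$. Further, $\|g\|^2/n\to1$ and $\|Y\|^2/n\to2$ in
probability, so all $\hat\sigma_U$ are at most $5/2$ with probability tending to one. On
these events $T_{j|S}\ge\frac1{30}\sqrt{n/k}\ge\frac1{30}n^{1/4}$.

Finally, for $|U|=k+1$ let $\Pi_U$ project onto the span of $a$ and the columns in $U$. By
(C) applied to $-\|\Pi_Ug\|$ and a union bound, with probability at least $1-1/p$ all these
sets satisfy $\|\Pi_Ug\|\le\sqrt{k+2}+\sqrt{6k\log p}\le\sqrt n/6$. Then
$\|M_UY\|^2\ge\|g\|^2-n/36$ for all $|U|\le k+1$. This exceeds $\|Y\|^2/3$ with probability
tending to one.
\end{proof}

\begin{proof}[\textbf{Proof of (b)}]
Let $X_j=w_j$ and $\xi_j=\ip{g}{w_j}$. With probability at least $1-2/p$,
$\max_j|\xi_j|\le2\sqrt{\log p}$. We work on this event. By \eqref{eq:neumann}, the
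coefficients of the regression of $w_j$ on a control set $S$ are at most $\frac43\omega$ in
absolute value. Uniformly in $j$ and $S$,
\[
\|M_Sw_j\|^2=1-O(k\omega^2),\qquad\ip{g}{M_Sw_j}=\xi_j+O(k\omega\sqrt{\log p}).
\]
Since $k\omega\sqrt{\log p}=3k\log p/\sqrt n\to0$, we get $\ip{g}{e_{j|S}}=\xi_j+o(1)$
uniformly. Also $\|P_Ug\|^2\le\frac43\sum_{j\in U}\xi_j^2=O(k\log p)=o(\sqrt n)$ and
$\|g\|^2=n+O_P(\sqrt n)$. Hence $\hat\sigma_U=1+O_P(n^{-1/2})$ uniformly in $|U|\le k+1$.
As $\log p=o(n)$, it follows that $\max_{j,S}|T_{j|S}-\xi_j|\to0$ in probability, which
implies the claim.
\end{proof}

\end{document}
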